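\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cone}[2]{\mathcal{L}_{#1}^{#2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\av}[1]{\lVert #1\rVert_{\mathrm{av}}}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}

\title{Deterministic methods need $\widetilde\Omega\big(\sqrt m\,n^{(p-2)/(3p-2)}\big)$ Newton systems
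for a product of $m$ $p$-cones when $2<p<\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $2<p<\infty$ and let $n$ exceed a constant depending on $p$. We consider deterministic algorithms for
the feasibility problem over a product of $m$ $p$-cones in $\R^{n+1}$ which see the linear constraints only
by solving Newton systems, with arbitrary positive definite matrices. We show that, up to a power of
$\log(mn)$, every such algorithm needs $\sqrt m\,n^{(p-2)/(3p-2)}$ systems, even on instances with margin of
order $1/\sqrt m$. Thus the cost of having many cones and the cost of having large cones are multiplied.
Neither exponent can be increased. The case $1<p<2$ follows by duality.
\end{abstract}

\section{Introduction}

We prove a lower bound on the number of Newton systems needed to solve a conic feasibility problem over a
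product of $m$ copies of the $p$-cone $\cone{p}{n+1}$. For fixed $2<p<\infty$, all $m\ge1$ and all $n$
larger than a constant depending on $p$, the bound is
\begin{equation}\label{eq:intro}
\frac{\sqrt m\;n^{\gamma}}{(C\log(mn))^{p}},\qquad \gamma=\frac{p-2}{3p-2},
\end{equation}
where $C$ depends only on $p$. It applies to every deterministic algorithm whose access to the constraints
$Ax=0$ consists in solving systems
\[
Qx+A^{T}\lambda=c,\qquad Ax=0
\]
and reading $x$ and $A^T\lambda$. The positive definite matrix $Q$ may be dense and arbitrarily
ill-conditioned. The choice of $Q$ and $c$ may involve any amount of computation, and each right-hand side
counts as one system. This covers path-following with any barrier for the cone, primal--dual scalings, and
iteratively reweighted least squares.

A problem with $m$ second order cones can be solved with $O(\sqrt m\log(m/\varepsilon))$ Newton systems,
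whatever the dimensions of the cones \cite{NN94}. The usual barriers for $p$-cones only give
$O(\sqrt{mn}\log(mn/\varepsilon))$, see \cite{NN94,XY00}. Ito and Louren\c{c}o \cite{IL17} showed that the
$p$-cones with $p\neq2$ in dimension at least three are not homogeneous, and later that they are not
self-dual under any inner product \cite{IL19}. Part of their motivation was algorithmic. By a theorem of
G\"uler and Tun\c{c}el \cite{GT98}, homogeneity would have produced a barrier whose parameter does not
depend on $n$, and $p$-cone programs would have been as cheap as second order cone programs. Their result
closes this route. It does not say how much more expensive $p$-cone programs really are.

Lower bounds on barrier parameters do not answer this question either. Hildebrand \cite{H13} obtained such
bounds for the three-dimensional $p$-cone. Bubeck, Cohen, Lee and Li \cite{BCLL18} proved that, for $p>2$,
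every barrier for the $\ell_p$-ball has parameter $\Omega(n^{1-2/p})$, and that every sign-symmetric barrier
has parameter $n$ up to logarithms. In the same paper, however, they solved $\ell_p$-regression with far
fewer than $\sqrt n$ systems by a method that uses no barrier. Adil, Kyng, Peng and Sachdeva
\cite{AKPS19,AKPS24} then reduced the count to $\widetilde O(n^\gamma)$, and Ene, Nguyen and Vladu
\cite{ENV25} reached the same bound with a simpler algorithm.

There are thus two benchmarks: $\sqrt m$ systems for many cones of bounded dimension, and $n^\gamma$ systems
for one large cone. A single Newton system acts on all cones at once, so one could hope to do the two kinds of
work in parallel and to pay about $\sqrt m+n^\gamma$. Our result says that one must pay the product. For
$p=4$ and $m=n$, for instance, the lower bound is $n^{7/10}$ up to logarithms, while the two benchmarks are
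$n^{1/2}$ and $n^{1/5}$. The benchmarks also show that neither exponent in \eqref{eq:intro} can be increased.
We do not prove a matching upper bound when $m$ and $n$ both grow. We make no claim about randomized
algorithms, or about algorithms that inspect the entries of $A$.

The iteration lower bounds in \cite{DNT08,AGV22} concern methods that stay near a central path. Oracle
lower bounds are known for ball and proximal oracles of an unknown convex function \cite{CJJ20,ABJS24}, and for
packing and covering problems accessed through matrix--vector products \cite{DK26}. These do not apply
to an algorithm that chooses its own metric $Q$ at every step. Our argument is a resisting oracle in the
sense of Nemirovski and Yudin \cite{NY83}. Its use of sparse vectors against evenly spread ones mirrors the
width reduction technique of \cite{CKMST11,AKPS19}.

The proof goes as follows. We answer the queries while maintaining an almost feasible primal point and an
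almost feasible dual point, so that the algorithm cannot tell which alternative holds. We first show that a
single $p$-cone can absorb about $n^\gamma$ queries, as long as the inner product of the two points is
bounded. Using one cone after another in the obvious way would multiply this inner product by a constant each
time. Two ideas avoid this loss. First, a fixed point argument leaves each used cone in an almost
complementary position, near its boundary. Second, the next cone is selected at random and the two points
are made to evolve as martingales. After $T$ cones, the earlier constraints are then violated by about
$\sqrt{T/m}$. We repair the violations along tangent directions, at a cost of about $T/m$ per cone. The
total cost is about $T^2/m$, so $T$ can be almost as large as $\sqrt m$.

\section{Preliminaries on Newton systems}

All spaces are finite-dimensional and Euclidean. We write $|\cdot|$ for the Euclidean norm and $z(i)$ for the
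$i$-th coordinate of $z$. For $1<p<\infty$ and $1/p+1/q=1$, the $p$-cone is
\[
\cone{p}{n+1}=\{(t,u)\in\R\times\R^n\mid t\ge\norm{u}_p\},
\]
and its dual is $\cone{q}{n+1}$. Let $\cK\subseteq\R^d$ be a product of $m$ $p$-cones. A vector
$z\in\R^d$ consists of $m$ \emph{blocks} $z[j]=(t_j,u_j)$. It is \emph{$\varepsilon$-deep in $\cK$} if
\[
\min_j\,(t_j-\norm{u_j}_p)\ge\varepsilon\max_j t_j>0 .
\]
Deep points of $\cK^*$ are defined in the same way, with $q$ in place of $p$.

Let $\cS\subseteq\R^d$ be an unknown subspace. A \emph{query} is a pair $(Q,c)$, where $Q$ is symmetric
positive definite and $c$ is a vector. Its \emph{answer} is the unique pair $(x,y)\in\cS\times\cS^\perp$ with
\[
Qx+y=c .
\]
For $\cS=\ker A$ this is the system in the introduction. In the \emph{feasibility problem with margin
$\varepsilon$}, we are promised that either $\cS$ contains an $\varepsilon$-deep point of $\cK$, or $\cS^\perp$
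contains an $\varepsilon$-deep point of $\cK^*$. The two cases exclude each other, and the task is to decide
by queries which one holds.

The query $(Q^{-1},Q^{-1}c)$ to $\cS^\perp$ has the answer $(y,x)$, so $p$ and $q$ give the same problem. A
\emph{change of variables} replaces primal vectors $x$ by $Px$ and dual vectors $y$ by $P^{-T}y$, where $P$
is invertible. It preserves the pairing $\ip xy$ and turns queries into queries.

We say that a pair of orthogonal subspaces $(U,V)$ \emph{settles} a query if $c\in QU+V$. In that case, all
subspaces $\cS$ with $U\subseteq\cS\subseteq V^\perp$ give the same answer. Once such a pair has been fixed,
further queries can be moved to a smaller space.

\begin{proposition}\label{prop:reduce}
Let $U,V,\cC,\cD$ be subspaces of $H$ with $U\perp V$, $\cC\perp\cD$ and
$H=V^\perp\oplus\cC=U^\perp\oplus\cD$. Let $\pi$ be the projection onto $V^\perp$ along $\cC$, let $\pi'$ be the
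projection onto $U^\perp$ along $\cD$, and let $I=(\cC+\cD)^\perp$.
\begin{enumerate}[label=({\it\roman*})]
\item $\ip{\pi x}{\pi'y}=\ip xy$ for all $x,y\in I$.
\item For every query on $H$ there is a \emph{reduced query} on $I$ with the following property. If
$(U',V')$ settles the reduced query, then $(U+\pi U',V+\pi'V')$ settles the original one.
\end{enumerate}
\end{proposition}
\begin{proof}
Item $(i)$ holds because $I,\cC,\cD$ are mutually orthogonal. It implies that $\pi x\notin U$ for nonzero
$x\in I$. By counting dimensions, $V^\perp=U\oplus\pi I$. Define $\hat Q$ and $\hat c$ on $I$ by
\[
\min_{z\in\pi x+U}\Big(\tfrac12\ip{Qz}{z}-\ip cz\Big)=\tfrac12\ip{\hat Qx}{x}-\ip{\hat c}{x}+\text{constant}.
\]
Then $\hat Q$ is positive definite. Suppose that $\hat Qx+y=\hat c$ with $x\in U'$ and $y\in V'$. Let
$x^\circ\in\pi x+U$ be the minimizer and put $y^\circ=c-Qx^\circ$. By optimality, $y^\circ\perp U$.
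Differentiating the identity above gives $\ip{y^\circ}{\pi z}=\ip yz$ for all $z\in I$. So $y^\circ-\pi'y$ is
orthogonal to $U\oplus\pi I$, and therefore lies in $V$. Finally, the two enlarged subspaces are orthogonal by
$(i)$.
\end{proof}

Long vectors are harmless as long as their inner product is small.

\begin{proposition}\label{prop:balance}
If $|\ip ab|\le1$, there is an invertible $P$ with $|Pa|^2\le2$ and $|P^{-T}b|^2\le2$.
\end{proposition}
\begin{proof}
Let $W=(\mathrm{Id}+bb^T)^{-1}+aa^T$ and $P=W^{-1/2}$. Since $W\succeq aa^T$, we have $\ip{W^{-1}a}{a}\le1$.
Also, $\ip{Wb}{b}\le1+\ip ab^2$.
\end{proof}

We will use the Bernstein inequality for vector martingales, which follows from Theorem~3.4 of Pinelis
\cite{P94}. Suppose that a martingale in a Euclidean space starts at $0$, that its increments have norm at most
$\alpha$, and that the conditional expectations of their squared norms add up to at most $\beta^2$. Then its final
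value $S$ satisfies $\Prob(|S|\ge\tau)\le2\exp(-\tau^2/(2\beta^2+2\alpha\tau/3))$. In particular, if
$\alpha=\beta$, then
\begin{equation}\label{eq:bernstein}
\Prob(|S|\ge\lambda\alpha)\le2e^{-\lambda/2}\qquad(\lambda\ge2).
\end{equation}

\section{Answering queries with one cone}\label{sec:one}

From now on $2<p<\infty$, and $C$ denotes constants that depend only on $p$. We fix the absolute constants
\[
\eta=\frac1{400},\qquad \Lambda=\frac6{\eta^2},\qquad B=\frac{22\Lambda}{\eta^2},
\]
and an absolute constant $\Gamma$ that is sufficiently large in terms of them. Put
\[
N=\Big\lfloor\frac{n^\gamma}{2\Gamma}\Big\rfloor,\qquad D=\Big\lfloor\frac nN\Big\rfloor,\qquad
R=D^{1/2-1/p},\qquad \rho=8BN^{1/q},
\]
where $n$ is large enough to have $N\ge1$. Since $(1-\gamma)(1/2-1/p)=\gamma$, we have
\begin{equation}\label{eq:R}
\sqrt D\ge R\ge n^\gamma/2\ge\Gamma N .
\end{equation}
We change variables in every block, so that the primal and dual cones become $\{\dep\ge0\}$ and
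$\{\dep^*\ge0\}$, where
\[
\dep(t,u)=t-\rho\norm u_p,\qquad \dep^*(s,v)=s-\rho^{-1}\norm v_q .
\]
We also write $\norm{(t,u)}_{\cK}=|t|+\rho\norm u_p$ and $\norm{(s,v)}_{\cK^*}=|s|+\rho^{-1}\norm v_q$. For
$\delta\in\R^N$, let $\av\delta=|\delta|/\sqrt N$.

\subsection{A single query}

Let $(e_i)_{i\in J}$ be an orthonormal system in a space $H$, with $|J|=D$. A \emph{pattern} on $J$ is a triple
$(i,i',f)$, where $i,i'\in J$ are distinct and
\[
f=D^{-1/2}\sum_{h\in J\setminus\{i,i'\}}\pm e_h
\]
for some choice of signs.

\begin{proposition}\label{prop:query}
Let $(Q,c)$ be a query on $H$ with $c\ne0$. For at least $1/30$ of the patterns $(i,i',f)$ on $J$, there are
orthogonal vectors $x,y\in H$ such that $(\R x,\R y)$ settles the query and
\[
|x|,\,|y|\le1,\qquad x(i),\ x(i'),\ \ip yf\ \ge\eta .
\]
\end{proposition}
\begin{proof}
We may multiply $Q$ and $c$ by positive numbers. Consider the spectral measures of $Q$ at the vectors $e_i$,
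$i\in J$, and scale $Q$ so that $1$ is a median of their average. Define $M=\min(1,Q^{-1})$ and
$M'=QM=\min(Q,1)$ by functional calculus. Both matrices lie between $0$ and $\mathrm{Id}$, and the average of
the diagonal entries over $J$ is at least $1/2$ for each of them. Scale $c$ so that
$w=(\mathrm{Id}+Q)^{-1}c$ is a unit vector. For every $z$, the vectors
\[
x=w+Mz,\qquad y=w-M'z
\]
satisfy $Qx+y=c$.

Let $w'$ be obtained from $w$ by changing the sign of its components in the eigenspaces of $Q$ with
eigenvalue at most $1$. For $z=0$ we have $\ip xy=1$. For $z=2w'$, a computation in each eigenspace gives
$\ip xy\le-1$ and $|x|,|y|\le3$. Now take
\[
z=\tau w'+\tfrac1{20}(e_i+e_{i'}+f).
\]
The last term has norm less than $1/10$, so $\ip xy$ is still positive for $\tau=0$ and negative for
$\tau=2$. Choose $\tau\in(0,2)$ with $\ip xy=0$. Then $|x|,|y|\le4$, and
\begin{align*}
x(i)&=\tfrac1{20}M_{ii}+w(i)+\tau(Mw')(i)+\tfrac1{20}\big(M_{ii'}+(Mf)(i)\big),\\
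-\ip yf&=\tfrac1{20}\ip{M'f}{f}-\ip wf+\tau\ip{M'w'}{f}+\tfrac1{20}\big((M'f)(i)+(M'f)(i')\big).
\end{align*}
There is a similar formula for $x(i')$.

Choose the pattern uniformly at random. In each formula, every term but the first has second moment
$O(1/D)$. A variable in $[0,1]$ with mean at least $1/2$ is at least $1/4$ with probability at least $1/3$.
Applying this to $i$, then to $i'$ and then to the signs, we see that $M_{ii}$, $M_{i'i'}$ and
$\ip{M'f}f$ are all at least $1/4$ with probability at least $1/27-O(1/D)$. Since $D\ge\Gamma^2$ is large,
the numbers $x(i)$, $x(i')$ and $-\ip yf$ are all at least $1/100$ with probability at least $1/30$. The vectors
$x/4$ and $-y/4$ are then as required.
\end{proof}

\subsection{A phase of $N$ queries}

We now use one block to answer $N$ successive queries, each of which may depend on the previous answers. The
block ends up carrying an almost complementary pair $a,b$. It also carries maps $F,G$, which will be used to
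correct later errors at a cost of second order.

\begin{proposition}\label{prop:phase}
Let $H=H_0\oplus\R^{n+1}$, let $X,Y\in H_0$ have norm at most $3$, and let $0<\sigma\le1$. There is a random
procedure, with finitely many outcomes, that answers $N$ successive queries on $H$. It produces vectors
$x_1,\dots,x_N,y_1,\dots,y_N\in H$ such that the pair $(\spn\{x_k\},\spn\{y_k\})$ is orthogonal and settles
all $N$ queries. It also produces $a,b\in\R^{n+1}$, linear maps $F,G:\R^N\to\R^{n+1}$, and norms
$|\cdot|\le\kappa^\circ\le\kappa$ on $\R^{n+1}$, with the following properties.
\begin{enumerate}[label=({\it\roman*})]
\item The $H_0$-components of $x_k$ and $y_k$ have norm at most $1$, and
$\ip{y_k}{X+a}=\ip{x_k}{Y+b}=0$.
\item $0\le\ip ab\le3\sigma$ and $\norm a_{\cK},\norm b_{\cK^*}\le3$. Moreover, $\ran F\perp b$,
$\ran G\perp a$ and $\ran F\perp\ran G$.
\item The maps $\delta\mapsto(\ip{y_k}{F\delta})_k$ and $\delta\mapsto(\ip{x_k}{G\delta})_k$ are invertible.
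Their inverses have norm at most $C$ on both $\ell_2^N$ and $\ell_\infty^N$.
\item If $\av\delta\le1$, the first coordinates of $a+F\delta$ and $b+G\delta$ are at most $C$, and
\[
\dep(a+F\delta)\ge\frac\sigma C-C(1+\norm\delta_\infty)^{p-2}\av\delta^2,\qquad
\dep^*(b+G\delta)\ge\frac\sigma C-C\av\delta^2 .
\]
\item For all $z\in\R^{n+1}$ and $\delta\in\R^N$,
\[
|\ip za|\le C\kappa^\circ(z),\quad |\ip z{F\delta}|\le C\kappa^\circ(z)\av\delta,\quad
|\ip zb|\le C\kappa(z),\quad |\ip z{G\delta}|\le C\kappa(z)\av\delta .
\]
For each fixed $z$ and $\lambda>0$, we have $\E\,\kappa(z)^2\le C|z|^2$ and
$\Prob\big(\kappa^\circ(z)^2>(1+\lambda)|z|^2\big)\le120Ne^{-\lambda/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $e_0,e_1,\dots,e_n$ be the standard basis of $\R^{n+1}$, where $e_0$ corresponds to the variables $t$ and
$s$. Fix disjoint sets $J_1,\dots,J_N\subseteq\{1,\dots,n\}$ of size $D$.

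\medskip\noindent\emph{Step 1: the answers.}
Query $k$ will use a pattern $(i_k,i_k',f_k)$ on $J_k$. Suppose that the first $k-1$ queries have been
answered. We apply Proposition~\ref{prop:reduce} with $U,V,\cC,\cD$ spanned, respectively, by the vectors
$x_l$, $y_l$, $f_l$, $e_{i_l}$ with $l<k$. Its hypotheses hold because the matrices in \eqref{eq:AA} below are
triangular with positive diagonal. If the reduced right-hand side is zero, the query is already settled, and
we continue with an arbitrary nonzero right-hand side.

The reduced space $I$ contains the vectors $e_{i_l'}$ with $l<k$, and the vectors $e_i$ with $i\in J_k$. We
change variables on $I$ by multiplying the primal coordinates $i_l'$, $l<k$, by $\Lambda\sqrt N$. We then apply
Proposition~\ref{prop:query} and return to the original variables. For at least $1/30$ of the patterns, this
gives orthogonal vectors $\bar x_k,\bar y_k\in I$ that settle the reduced query and satisfy
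\begin{equation}\label{eq:spike}
\bar x_k(i_k),\ \bar x_k(i_k'),\ \ip{\bar y_k}{f_k}\ \ge\eta .
\end{equation}
The vector $\bar x_k$ has norm at most $1$ even after its coordinates $i_l'$, $l<k$, are multiplied by
$\Lambda\sqrt N$. The vector $\bar y_k$ has norm at most $1$ after these coordinates are divided by
$\Lambda\sqrt N$. We refer to these two facts as the \emph{weighted bounds}.

We further require that
\begin{equation}\label{eq:typical}
\sum_{l<k}\Big(\bar x_l(i_k)^2+\bar x_l(i_k')^2+\ip{\bar y_l}{f_k}^2\Big)
\le\frac{120}D\sum_{l<k}\sum_{i\in J_k}\big(\bar x_l(i)^2+\bar y_l(i)^2\big).
\end{equation}
By Markov's inequality, this excludes at most $1/60$ of all patterns. We choose the pattern uniformly among the
remaining ones, so its conditional density with respect to the uniform distribution is at most $60$. Finally,
we put $x_k=\pi\bar x_k$ and $y_k=\pi'\bar y_k$. Thus $x_k-\bar x_k$ is a combination of the $f_l$ with $l<k$,
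and $y_k-\bar y_k$ is a combination of the $e_{i_l}$ with $l<k$. The first part of $(i)$ follows.

\medskip\noindent\emph{Step 2: estimates for the answers.}
The matrices
\begin{equation}\label{eq:AA}
A_{kl}=x_k(i_l)=\bar x_k(i_l),\qquad A'_{kl}=\ip{y_k}{f_l}=\ip{\bar y_k}{f_l}
\end{equation}
are upper triangular, with diagonal entries in $[\eta,1]$. Add up \eqref{eq:typical} over $k$. It follows that the
strictly upper triangular parts of $A$, of $A'$ and of $(\bar x_k(i_l'))_{k,l}$ have Frobenius norm at most
$16\sqrt{N/D}$. By \eqref{eq:R}, their norms on $\ell_2^N$ and on $\ell_\infty^N$ are at most $16/\Gamma$.
So $A$, $A'$ and their leading principal submatrices have inverses of norm at most $2/\eta$ in both senses.

The coefficients of $x_k-\bar x_k$ solve a system whose matrix is a leading submatrix of $A'$. Its right-hand
side is $-(\ip{\bar y_h}{\bar x_k})_{h<k}$, and the weighted bounds show that each entry has modulus at most
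$1$. Likewise, the coefficients of $y_k-\bar y_k$ solve a system with a leading submatrix of $A$ and right-hand
side $-(\ip{\bar x_h}{\bar y_k})_{h<k}$. In $\ip{\bar x_h}{\bar y_k}$, everything except the coordinates
$i_l'$ with $h\le l<k$ contributes at most $1$. As $h$ varies, the contributions of those coordinates form the
product of a matrix of norm at most $2$ and a vector of norm at most $\Lambda\sqrt N$. Hence
\begin{equation}\label{eq:lifts}
|x_k|\le\frac3\eta\sqrt N,\qquad |y_k|\le\frac{7\Lambda}\eta\sqrt N .
\end{equation}

\medskip\noindent\emph{Step 3: the pair $a,b$.}
Let $\alpha\in[-B,B]^N$ and $\beta\in[-B,-1]^N$. We define $u,v\in\R^n$, and write $\hat u=\rho u$ and
$\hat v=v/\rho$. We prescribe
\[
u=\alpha_kf_k\ \text{ on }J_k\setminus\{i_k,i_k'\},\qquad v(i_k)=\beta_k,\qquad v(i_k')=\Lambda,
\]
and $u=v=0$ outside the sets $J_k$. The remaining entries are determined by the relation
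\begin{equation}\label{eq:match}
\hat v(i)=-\sgn(\hat u(i))\,|\hat u(i)|^{p-1}\qquad(1\le i\le n).
\end{equation}
On $J_k\setminus\{i_k,i_k'\}$ we then have $v=\theta_kf_k$ for some number $\theta_k$. On the same set,
\[
|\hat u(i)|\le\frac{\rho B}{\sqrt D}=\frac{8B^2N}R(ND)^{-1/p}\le\frac14(ND)^{-1/p}.
\]
For $i\in\{i_k,i_k'\}$ we have $|\hat v(i)|\le N^{-1/q}/8$. Using \eqref{eq:match}, we obtain
\begin{equation}\label{eq:small}
|\theta_k|\le\rho\sqrt D\,(ND)^{-1/q}=\frac{8B}R\le\frac{8B}{\Gamma N}\le\frac1N,\qquad
|u(i_k)|,\,|u(i_k')|\le\frac{N^{-1/p}}\rho\le\frac1N .
\end{equation}
Put $t_0=\norm{\hat u}_p$ and $s_0=\norm{\hat v}_q$. Then
\begin{equation}\label{eq:ts}
t_0^p=s_0^q=t_0s_0=-\ip uv\in\big[(\Lambda/8B)^q,\,1\big],
\end{equation}
where the lower bound comes from the coordinates $i_k'$. Let
\[
t=(1+\sigma)t_0,\qquad s=(1+\sigma)s_0,\qquad a=(t,u),\qquad b=(s,v).
\]
The first two assertions of $(ii)$ hold for every choice of $\alpha$ and $\beta$.

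The equations in $(i)$ can be written as
\[
(A'\alpha)_k=-g_k,\qquad (A\beta)_k=-\Lambda\bar x_k(i_k')-g_k',
\]
where
\begin{align*}
g_k&=\Big\langle y_k,\ X+te_0+\sum_l\big(u(i_l)e_{i_l}+u(i_l')e_{i_l'}\big)\Big\rangle,\\
g_k'&=\ip{x_k}{Y+se_0}+\Lambda\sum_{l<k}\bar x_k(i_l')+\Lambda\sum_{l>k}\bar x_k(i_l')
+\Big\langle x_k,\sum_l\theta_lf_l\Big\rangle .
\end{align*}
Both $g$ and $g'$ are continuous functions of $(\alpha,\beta)$. By \eqref{eq:lifts} and \eqref{eq:small}, we have
$|g_k|\le5+10\Lambda/\eta$. The four terms of $g_k'$ have modulus at most $5$, $1$, $16\Lambda/\Gamma$ and
$3/\eta$, where the second estimate is the weighted bound. So $|g_k'|\le4/\eta$.

Given $(\alpha,\beta)$, let $(\tilde\alpha,\tilde\beta)$ solve the two linear systems with these right-hand
sides. By Step 2,
\[
\norm{\tilde\alpha}_\infty\le\frac2\eta\Big(5+\frac{10\Lambda}\eta\Big)\le B,\qquad
\norm{\tilde\beta}_\infty\le\frac2\eta\Big(\Lambda+\frac4\eta\Big)\le B .
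\]
Moreover, \eqref{eq:spike} gives $A_{kk}\tilde\beta_k\le-\Lambda\eta+4/\eta+16B/\Gamma\le-1$, so
$\tilde\beta_k\le-1$. Thus $(\alpha,\beta)\mapsto(\tilde\alpha,\tilde\beta)$ maps the box
$[-B,B]^N\times[-B,-1]^N$ continuously into itself. By Brouwer's theorem it has a fixed point. We use that point to
define $a$ and $b$, and $(i)$ is proved.

\medskip\noindent\emph{Step 4: the maps $F,G$.}
Let $\zeta=N^{-1}\sum_le_{i_l'}$, so that $\ip v\zeta=\Lambda$ and $|\zeta|=N^{-1/2}$. Define
\[
F\delta=\sum_k\delta_k\Big(f_k-\frac{\ip v{f_k}}\Lambda\,\zeta\Big),\qquad
G\delta=\sum_k\delta_k\Big(e_{i_k}-\frac{u(i_k)}t\,e_0\Big).
\]
The orthogonality relations in $(ii)$ are immediate. The first map in $(iii)$ differs from $A'$ by a matrix
with entries of modulus at most $56B/(\eta\Gamma N)$, by \eqref{eq:lifts} and \eqref{eq:small}. The second
differs from $A$ by the matrix with entries $-x_k(0)u(i_l)/t$. By H\"older's inequality, this matrix has norm at
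most $N^{1/q}\norm u_p/t_0=1/(8B)$ on $\ell_2^N$ and on $\ell_\infty^N$. Both perturbations have norm at most
$\eta/4$, which proves $(iii)$.

We turn to $(iv)$. Write $F\delta=(0,w)$ and $\hat w=\rho w$. We use the elementary inequality
\[
|\xi+h|^p\le|\xi|^p+p\sgn(\xi)|\xi|^{p-1}h+C\big(|\xi|^{p-2}h^2+|h|^p\big)
\]
in each coordinate of $\hat u+\hat w$. The linear terms add up to $-p\ip vw=0$. On
$J_k\setminus\{i_k,i_k'\}$ we have $|\hat u|\le(ND)^{-1/p}$ and $|\hat w|\le|\delta_k|(ND)^{-1/p}$. At
$i_k'$ we have $|\hat u|\le N^{-1/p}$ and $|\hat w|\le8BN^{-1/p}\av\delta$. Elsewhere $\hat w=0$. Therefore
\[
\norm{\hat u+\hat w}_p^p\le t_0^p+C(1+\norm\delta_\infty)^{p-2}\av\delta^2 .
\]
Since $t_0\ge1/C$ by \eqref{eq:ts}, the first inequality in $(iv)$ follows.

Next write $G\delta=(-h/t,w')$, where $h=\ip u{w'}$. By \eqref{eq:small}, $|h|\le\av\delta$. Since $q\le2$,
concavity of $\xi\mapsto\xi^{q/2}$ gives $|1+\xi|^q\le1+q\xi+\xi^2$ for all real $\xi$. We apply this at the
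coordinates $i_k$ with $\xi=\delta_k/\beta_k$. As $|\beta_k|\ge1$ and $\rho^q\ge N$, we get
\[
\norm{\hat v+w'/\rho}_q^q\le s_0^q-qh+\rho^{-q}\sum_k|\beta_k|^{q-2}\delta_k^2\le s_0^q-qh+\av\delta^2 .
\]
By concavity of the $q$-th root and the identity $s_0^{q-1}=t_0$, it follows that
$\norm{\hat v+w'/\rho}_q\le s_0-h/t_0+\av\delta^2/t_0$. Hence
\[
\dep^*(b+G\delta)\ge\sigma s_0-\frac{\sigma|h|}{t_0}-\frac{\av\delta^2}{t_0}
\ge\frac{\sigma s_0}2-C\av\delta^2 .
\]
The bounds on the first coordinates are clear, so $(iv)$ is proved.

\medskip\noindent\emph{Step 5: the norms.}
Put
\[
\kappa^\circ(z)^2=|z|^2+N\sum_k\ip z{f_k}^2,\qquad
\kappa(z)^2=\kappa^\circ(z)^2+N\sum_k\big(z(i_k)^2+z(i_k')^2\big).
\]
The four inequalities in $(v)$ follow from the Cauchy--Schwarz inequality, together with \eqref{eq:small} and
$|\alpha_k|,|\beta_k|\le B$. Let $z_k$ be the restriction of $z$ to $J_k$. For a uniform pattern on $J_k$,
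each of $\ip z{f_k}^2$, $z(i_k)^2$ and $z(i_k')^2$ has mean at most $|z_k|^2/D$. By Hoeffding's inequality, the
first of them exceeds $\lambda|z_k|^2/D$ with probability at most $2e^{-\lambda/2}$. Our patterns have
conditional density at most $60$, and $N\le D$. This gives the last two assertions.
\end{proof}

\section{Main result}

We now chain many phases together. Let $\cK$ be the product of $m$ copies of the cone of
Section~\ref{sec:one}, and fix a deterministic algorithm. Put
\[
L=\log(mn),\qquad T=\Big\lceil\frac{\sqrt m}{(C_0L)^p}\Big\rceil,\qquad \sigma=\frac1{3T},\qquad
\varphi=L\sqrt{T/m},
\]
where $C_0$ is sufficiently large in terms of $p$. The constants $C$ below do not depend on $C_0$. If
$T\ge2$, then $\sqrt m>(C_0L)^p$ and
\begin{equation}\label{eq:T}
T\le\frac{2\sqrt m}{(C_0L)^p}.
\end{equation}
In that case $m$ is large, and $T/\sqrt m$ and $\varphi$ are as small as we wish. We answer $TN$ queries in $T$
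phases, adding dummy queries if the algorithm stops early.

\subsection{The construction}

Phase $r$ uses a block $j_r$, which is called \emph{retired} from then on. The other blocks are
\emph{active}. We write $x_{r,k}$, $y_{r,k}$, $a_r$, $b_r$, $F_r$, $G_r$, $\kappa_r$, $\kappa_r^\circ$ for the
objects that Proposition~\ref{prop:phase} produces in this phase. For $z\in\R^d$, we abbreviate
$\kappa_r(z[j_r])$ to $\kappa_r(z)$, and similarly for $\kappa_r^\circ$. Let
\[
\cC_r=\bigoplus_{l\le r}\ran F_l,\qquad \cD_r=\bigoplus_{l\le r}\ran G_l .
\]
After phase $r$ we will have an orthogonal pair $(U_r,V_r)$ that settles all queries so far. Together with
$\cC_r$ and $\cD_r$, it will satisfy the hypotheses of Proposition~\ref{prop:reduce}. We will also have vectors
$X_r,Y_r\in\R^d$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $X_r[j_l]=a_l$ and $Y_r[j_l]=b_l$ for $l\le r$.
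\item Each active block of $X_r$ is within $1/(4\sqrt m)$ of $(m^{-1/2},0)$ in the norm
$\norm{\cdot}_{\cK}$. The restriction of $X_r$ to the active blocks has Euclidean norm at most $2$. The same
holds for $Y_r$, with $\norm{\cdot}_{\cK^*}$.
\end{enumerate}
By (a) and Proposition~\ref{prop:phase}$(ii)$,
\begin{equation}\label{eq:tangent}
\cC_r\perp\cD_r,\qquad X_r\perp\cD_r,\qquad Y_r\perp\cC_r .
\end{equation}
Initially $U_0=V_0=\{0\}$, and every block of $X_0$ and of $Y_0$ is $(m^{-1/2},0)$.

\medskip\noindent\emph{Answering the queries of phase $r$.}
Proposition~\ref{prop:reduce} moves the queries to the space $I=(\cC_{r-1}+\cD_{r-1})^\perp$. This is the
orthogonal sum of the active blocks and of a subspace $I'$ of the retired blocks. By \eqref{eq:tangent}, the
orthogonal projections of $X_{r-1}$ and $Y_{r-1}$ onto $I'$ have inner product
\[
\sum_{l<r}\ip{a_l}{b_l}\in[0,3T\sigma]=[0,1].
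\]
By Proposition~\ref{prop:balance}, we can change variables on $I'$ so that both projections have norm at most
$\sqrt2$.

We choose an active block $j_r$ uniformly at random and apply Proposition~\ref{prop:phase} to it. Here $H_0$ is
the sum of $I'$ and the other active blocks, and $X,Y$ are the components of $X_{r-1},Y_{r-1}$ in $H_0$. Their
norms are at most $\sqrt6$. We then undo the change of variables. The vectors $x_{r,k},y_{r,k}$ lie in $I$, and
their restrictions to the blocks that remain active have norm at most $1$. Let $\Delta_r$ and $\Delta_r'$ be
the vectors supported on block $j_r$ that equal $a_r-X_{r-1}[j_r]$ and $b_r-Y_{r-1}[j_r]$ there. Then
\begin{equation}\label{eq:exact}
\ip{y_{r,k}}{X_{r-1}+\Delta_r}=\ip{x_{r,k}}{Y_{r-1}+\Delta_r'}=0 .
\end{equation}
Put $U_r=U_{r-1}+\spn\{\pi x_{r,k}\}$ and $V_r=V_{r-1}+\spn\{\pi'y_{r,k}\}$.

The space $V_r$ is spanned by vectors in $y_{l,k}+\cD_{l-1}$ with $l\le r$, and $y_{l,k}\perp\cC_{l-1}$. So the
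pairing between $V_r$ and $\cC_r$ is block triangular. Its diagonal blocks are invertible by
Proposition~\ref{prop:phase}$(iii)$. Hence $\R^d=V_r^\perp\oplus\cC_r$, and in the same way
$\R^d=U_r^\perp\oplus\cD_r$.

If $T=1$, we put $X_1=X_0+\Delta_1$ and $Y_1=Y_0+\Delta_1'$, and the construction is complete. In the rest of
this subsection, $T\ge2$. Probabilities and expectations are conditional on the earlier phases.

\medskip\noindent\emph{Discarding bad outcomes.}
For $l<r$, let
\[
K_{l,r}^2=\frac1N\sum_k\big(\kappa_r(x_{l,k})^2+\kappa_r(y_{l,k})^2\big).
\]
At least $m/2$ blocks are active. So Proposition~\ref{prop:phase}$(v)$ gives
\begin{equation}\label{eq:cov}
\E\,\kappa_r(z)^2\le\frac Cm|z|^2\quad\text{for $z$ supported on the active blocks},\qquad
\E\,K_{l,r}^2\le\frac Cm .
\end{equation}
Apply Markov's inequality to $\sum_{l<r}K_{l,r}^2$. Apply also the tail bound in
Proposition~\ref{prop:phase}$(v)$ to the at most $TN\le mn$ vectors $y_{l,k}$. It follows that, with probability
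at least $1/2$,
\begin{equation}\label{eq:light}
K_{l,r}\le C\sqrt{T/m}\qquad\text{and}\qquad \kappa_r^\circ(y_{l,k})\le C\sqrt L\,\big|y_{l,k}[j_r]\big|
\qquad\text{for all $l<r$ and all $k$.}
\end{equation}
The algorithm is deterministic, so the whole phase is a function of our own random choices. We may therefore
draw these choices from their distribution conditioned on \eqref{eq:light}, and from now on we do so. Then
\eqref{eq:cov} remains true with a larger constant, and $\omega_j=\Prob(j_r=j)$ is at most $4/m$ for every $j$.

\medskip\noindent\emph{Updating $X$ and $Y$.}
Define $Z_r$ by $Z_r[j_r]=0$ and
\[
Z_r[j]=\frac{(\E\Delta_r)[j]}{1-\omega_j}\qquad(j\ne j_r),
\]
and put $X_r=X_{r-1}+\Delta_r-Z_r$. Define $Y_r$ from $\Delta_r'$ in the same way. Since
$\E Z_r=\E\Delta_r$, both $(X_r)$ and $(Y_r)$ are martingales. The vector $Z_r$ is supported on blocks that remain
active, so (a) holds.

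By (b) and Proposition~\ref{prop:phase}$(v)$, we have $|\ip z{\Delta_r}|\le C\kappa_r^\circ(z)$. Together with
\eqref{eq:cov}, this shows that $|\E\Delta_r|\le C/\sqrt m$. Also $\norm{\Delta_r[j_r]}_{\cK}\le C$ and
$\omega_j\le4/m$. Consequently,
\begin{equation}\label{eq:Z}
|Z_r|\le\frac C{\sqrt m},\qquad \norm{Z_r[j]}_{\cK}\le\frac Cm\quad\text{for every $j$}.
\end{equation}
The same estimates hold on the dual side, with $\kappa_r$ in place of $\kappa_r^\circ$ and
$\norm{\cdot}_{\cK^*}$ in place of $\norm{\cdot}_{\cK}$. Since $T/\sqrt m$ is small, adding up \eqref{eq:Z}
over the phases proves (b).

\subsection{Repairing the two points}

The final vectors $X_T,Y_T$ need not be orthogonal to $V_T,U_T$. We first bound the errors.

\begin{proposition}\label{prop:run}
If $T\ge2$, there is an outcome of the construction for which the following hold for all $l$ and $k$.
\begin{enumerate}[label=({\it\roman*})]
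\item The vectors $(\ip{y_{l,k}}{X_T})_k$ and $(\ip{x_{l,k}}{Y_T})_k$ have $\av{\cdot}$-norm at most
$C\varphi$.
\item $\sum_{r>l}K_{l,r}\le C(T/\sqrt m+\varphi)$.
\item $\sum_{r>l}\kappa_r^\circ(y_{l,k})\le CL^{3/2}$ and $|\ip{y_{l,k}}{X_T}|\le CL^{3/2}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix $l$ and condition on the first $l$ phases. By \eqref{eq:exact} and \eqref{eq:Z}, we have
$|\ip{y_{l,k}}{X_l}|\le C/\sqrt m$. For $r>l$,
\begin{equation}\label{eq:incr}
|\ip{y_{l,k}}{X_r-X_{r-1}}|\le C\kappa_r^\circ(y_{l,k})+C/\sqrt m .
\end{equation}
So the increments of the $\R^N$-valued martingale $r\mapsto(\ip{y_{l,k}}{X_r-X_l})_k$ have
$\av{\cdot}$-norm at most $CK_{l,r}+C/\sqrt m$. By \eqref{eq:light} and \eqref{eq:cov}, inequality
\eqref{eq:bernstein} applies with $\alpha=C\sqrt{T/m}$. The same is true for $(\ip{x_{l,k}}{Y_r-Y_l})_k$.

Inequality \eqref{eq:bernstein} also applies, with the same $\alpha$, to the sum over $r>l$ of the variables
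$K_{l,r}$ minus their conditional means. These means are at most $C/\sqrt m$. Finally, the variables
$|y_{l,k}[j_r]|$, $r>l$, are at most $1$ and have conditional second moments at most $4/m$. After centering,
\eqref{eq:bernstein} applies to their sum with $\alpha=C$.

We have considered at most $4mn$ martingales. For $\lambda=CL$, all of them end within $\lambda\alpha$ of
zero with positive probability. This gives $(i)$, $(ii)$ and $\sum_{r>l}|y_{l,k}[j_r]|\le CL$. Item $(iii)$
now follows from \eqref{eq:light} and \eqref{eq:incr}.
\end{proof}

\begin{proposition}\label{prop:deep}
There is an outcome of the construction for which $V_T^\perp$ contains a point of $\cK$ and $U_T^\perp$
contains a point of $\cK^*$, both of them $1/(C\sqrt m)$-deep.
\end{proposition}
\begin{proof}
We look for the primal point in the form $X^*=X_T+\sum_lF_l\delta_l$. By \eqref{eq:tangent}, any such point is
orthogonal to $\cD_T$. So it belongs to $V_T^\perp$ as soon as it is orthogonal to all $y_{l,k}$. Since
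$y_{l,k}\perp\cC_{l-1}$, this condition reads
\begin{equation}\label{eq:back}
\ip{y_{l,k}}{F_l\delta_l}=-\ip{y_{l,k}}{X_T}-\sum_{r>l}\ip{y_{l,k}}{F_r\delta_r}
\qquad(1\le l\le T,\ 1\le k\le N).
\end{equation}
By Proposition~\ref{prop:phase}$(iii)$, these equations determine $\delta_T,\delta_{T-1},\dots,\delta_1$ in
turn. If $T=1$, then $\delta_1=0$ by \eqref{eq:exact}.

Suppose that $T\ge2$, and take the outcome given by Proposition~\ref{prop:run}. Items $(iii)$ and $(v)$ of
Proposition~\ref{prop:phase} give
\[
\av{\delta_l}\le C\varphi+C\sum_{r>l}K_{l,r}\av{\delta_r}\le C\varphi+\tfrac12\max_{r>l}\av{\delta_r},
\]
because $T/\sqrt m+\varphi$ is small. By backward induction, $\av{\delta_l}\le C\varphi\le1$ for all $l$.
Proposition~\ref{prop:run}$(iii)$ now shows that each right-hand side in \eqref{eq:back} has modulus at most
$CL^{3/2}$. Hence $\norm{\delta_l}_\infty\le CL^{3/2}$, and Proposition~\ref{prop:phase}$(iv)$ yields
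\[
\dep(X^*[j_l])\ge\frac1{CT}-CL^{3(p-2)/2}\varphi^2=\frac1{CT}-CL^{3p/2-1}\,\frac Tm .
\]
By \eqref{eq:T}, the last term is at most half of the first one when $C_0$ is large.

In both cases, therefore, $\dep\ge1/(CT)\ge1/(C\sqrt m)$ on every retired block. On every active block,
$\dep\ge1/(2\sqrt m)$ by (b). The first coordinates of all blocks are at most $C$. So $X^*$ is
$1/(C\sqrt m)$-deep.

The dual point $Y^*=Y_T+\sum_lG_l\delta_l'$ is obtained in the same way from the vectors $x_{l,k}$. Here
Proposition~\ref{prop:phase}$(iv)$ only requires the bound $\av{\delta_l'}\le C\varphi$.
\end{proof}

We can now state the lower bound.

\begin{theorem}\label{thm:main}
Let $1<p<\infty$ with $p\ne2$, and put $\bar p=\max\{p,q\}$ and $\gamma=(\bar p-2)/(3\bar p-2)$. There is a
constant $C$, depending only on $p$, such that the following holds for all $m\ge1$, $n\ge C$ and
$0<\varepsilon\le1/(C\sqrt m)$. Every deterministic algorithm that solves the feasibility problem with margin
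$\varepsilon$ for $\cK=(\cone{p}{n+1})^m$ makes at least
\[
\frac{n^\gamma}C\,\Big\lceil\frac{\sqrt m}{(C\log(mn))^{\bar p}}\Big\rceil
\]
queries on some instance.
\end{theorem}
\begin{proof}
By duality, we may assume that $p>2$. Take the outcome given by Proposition~\ref{prop:deep}. The pair
$(U_T,V_T)$ settles the first $TN$ queries, so the subspaces $\cS=V_T^\perp$ and $\cS=U_T$ give the same answers
to them. The first subspace contains an $\varepsilon$-deep point of $\cK$. The orthogonal complement of the
second contains an $\varepsilon$-deep point of $\cK^*$. An algorithm that stops within $TN$ queries is wrong on
one of the two. Since $N\ge n^\gamma/(4\Gamma)$, the bound follows.
\end{proof}

It does not help the algorithm to know the dimension of $\cS$. Indeed, the two instances can be replaced by any
subspace between $U_T+\R X^*$ and $V_T^\perp$, and any subspace between $U_T$ and $(V_T+\R Y^*)^\perp$. Both can
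be given dimension $\lfloor d/2\rfloor$.

Interior point methods use about $\sqrt\nu$ Newton systems, where $\nu$ is the sum of the barrier parameters of the
factors. Our last result is a lower bound of the same form. In it, a $p$-cone in $\R^{n+1}$ contributes
$n^{2\gamma}$ to the sum, whereas a second order cone has barrier parameter $2$ in every dimension.

\begin{corollary}
Let $p$, $\bar p$ and $\gamma$ be as in Theorem~\ref{thm:main}. There is a constant $C$, depending only on $p$,
with the following property. Let $\cK=\prod_{j=1}^m\cone{p}{n_j+1}\subseteq\R^d$, where all $n_j\ge C$, and let
$0<\varepsilon\le1/(C\sqrt m)$. Every deterministic algorithm that solves the feasibility problem with margin
$\varepsilon$ for $\cK$ makes at least
\[
\frac1{(C\log d)^{\bar p+1}}\Big(\sum_{j=1}^mn_j^{2\gamma}\Big)^{1/2}
\]
queries on some instance.
\end{corollary}
\begin{proof}
Assume that $p>2$ and $n_1\ge\dots\ge n_m$. Choose $h$ to maximize $hn_h^{2\gamma}$. Then
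$\sum_jn_j^{2\gamma}\le(1+\log m)\,hn_h^{2\gamma}$. Run the construction on the first $h$ blocks, with $n=n_h$.
The vectors $X_r,Y_r$ are kept equal to zero on the surplus coordinates of these blocks, and equal to
$(m^{-1/2},0)$ on each of the other $m-h$ blocks. All these coordinates are included in $H_0$ in every phase.
The vectors passed to Proposition~\ref{prop:phase} then have norm at most $\sqrt7\le3$, and the rest of the
proof is unchanged. The resulting points are $1/(C\sqrt m)$-deep, and the number of queries is at least
$\sqrt h\,n_h^\gamma/(C\log d)^p$.
\end{proof}

\end{document}
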